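\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Ren}{\mathcal{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Pw}{\mathcal{P}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Co}{\mathcal{C}}
\newcommand{\diver}{\operatorname{div}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ric}{\operatorname{Ric}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The range of concavity of generalized entropy powers\\ with power weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Sharma--Mittal entropy powers of order $(p,q)$ on $\R^d$ with power weights, described by an exponent $\alpha>0$ and an effective dimension $n\ge d$. Let $d\geq3$, $p>n/(n+2)$ and $q>1-2/n$. We prove that the entropy power is concave along the associated diffusion, for all bounded initial densities with finite weighted second moment, if and only if $p\ge1-1/n$ and $\alpha^2(n-1)\le d-1$. For $d=2<n$ we prove the same equivalence when also $p\le4/3$. The range includes spaces whose curvature is unbounded from below. The main tool is a new inequality for closed hypersurfaces, which covers every porous medium exponent $p>1$ when $d\ge3$. Without weights, the result shows that the range $p>1-2/d$ stated by Savar\'e and Toscani and by Bukal must be replaced by $p\ge1-1/d$ when $d\ge3$.
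\end{abstract}

\begin{IEEEkeywords}
entropy power, Sharma--Mittal entropy, concavity, weighted porous medium equation, Felli--Schneider condition
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{T}{he} entropy power $\exp(2\mathcal H/d)$ of a random vector in $\R^d$ with differential entropy $\mathcal H$ goes back to Shannon \cite{Sha48}. Costa \cite{Cos85} discovered that it is a concave function of time along the heat equation, and Villani \cite{Vil00} derived this from the Bakry--\'Emery calculus. Savar\'e and Toscani \cite{SaTo14} found the nonlinear version, which pairs the R\'enyi entropy $\Ren_p$ with the equation $\partial_tu=\Delta u^p$. Bukal \cite{Buk22} extended it to the Sharma--Mittal entropy powers $\exp((2/d+q-1)\Ren_p)$. His theorem concerns smooth, positive, rapidly decaying solutions of the Wasserstein gradient flow of the Sharma--Mittal entropy of order $(p,q)$.

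The proofs in \cite{Vil00,SaTo14,Buk22} rest on the pointwise inequality $|\nabla^2v|^2\ge(\Delta v)^2/d$. The extensions to manifolds \cite{LiLi20} and to metric measure spaces \cite{LiZh25} assume its analogue, a curvature-dimension condition. We determine when concavity holds in a family of spaces that contains $\R^d$, keeps its dilation structure, and need not satisfy such a condition.

Let $d\ge2$. On $\Co=\R^d\setminus\{0\}$ consider the Caffarelli--Kohn--Nirenberg weights
\[
\mathrm d\mu=|x|^{-\gamma}\dd x,\qquad Lf=|x|^\gamma\diver\big(|x|^{-\beta}\nabla f\big),
\]
and put
\[
\alpha=1+\frac{\beta-\gamma}2,\qquad n=\frac{d-\gamma}{\alpha},\qquad r=\frac{|x|^\alpha}{\alpha}.
\]
Throughout the paper we assume
\begin{equation}\label{standing}
\alpha>0,\qquad n\ge d,\qquad n>2,\qquad p>\frac n{n+2}.
\end{equation}
The unweighted case is $\alpha=1$, $n=d$. The condition on $p$ says that the self-similar solution has finite entropy. Integrals with no indicated domain are over $\Co$ with respect to $\mu$.

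\begin{definition}
A probability density $u$ with respect to $\mu$ is \emph{admissible} if it is bounded and $\Theta(u)=\int r^2u<\infty$. Its R\'enyi entropy and its Sharma--Mittal entropy power are
\[
\Ren_p(u)=\frac1{1-p}\log\int u^p,\qquad \N_{p,q}(u)=\exp\big(\sigma_q\Ren_p(u)\big),\qquad \sigma_q=\frac2n+q-1,
\]
with $\Ren_1(u)=-\int u\log u$. We write $\Pw_p=\N_{p,p}$.
\end{definition}

The weighted form of the equation in \cite{Buk22} is
\begin{equation}\label{SM}
\partial_tu_t=e^{(p-q)\Ren_p(u_t)}\,Lu_t^p .
\end{equation}
A \emph{weak solution} is a nonnegative distributional solution on $\Co$ such that, on compact time intervals $[0,T]$, $u$ is bounded, $u\in C([0,T];L^1(\mu))$, $|x|^{-\beta/2}\nabla u^p\in L^2(\mathrm dx\dd t)$, and the factor in front of $L$ is positive and continuous. We show below that every admissible density generates a unique maximal weak solution.

These weights have been studied for $p\le1$ in connection with symmetry in functional inequalities. There the Felli--Schneider condition \cite{FeSc03}
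\begin{equation}\label{FS}
\alpha^2(n-1)\le d-1
\end{equation}
is the threshold for radial symmetry of optimizers. Dolbeault, Esteban and Loss \cite{DEL16a} treated $p=1-1/n$, and with Muratori \cite{DELM17} the range $1-1/n<p<1$. Their identities give concavity of $\Pw_p$ under \eqref{FS} provided certain boundary terms vanish. The parabolic argument was carried out in \cite{DEL16b} under a smoothness hypothesis at the origin, in \cite{DoZu22} for $p=1$, and in \cite{Sph27} for a related flow on the sphere with integer $n$. Recently Fan, Li and Zhang \cite{FLZ26} extended the symmetry theory for minimizers to general gradient exponents and to the weighted isoperimetric problem. Our main result includes the porous medium range $p>1$ and gives a converse.

\begin{theorem}\label{main}
Assume \eqref{standing} and $q>1-2/n$. Let either $d\ge3$, or $d=2$ and $p\le4/3$. The following are equivalent.
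\begin{enumerate}
\item[(i)] For every admissible $u_0$, the function $t\mapsto\N_{p,q}(u_t)$ is concave along the weak solution of \eqref{SM}.
\item[(ii)] $p\ge1-1/n$ and $\alpha^2(n-1)\le d-1$.
\end{enumerate}
The implication (i)$\Rightarrow$(ii) also holds for $d=2$ and $p>4/3$.
\end{theorem}

Three comments place the theorem among the earlier results.

First, if $(d-2)/(n-2)<\alpha^2\le(d-1)/(n-1)$, the Bakry--\'Emery curvature of $L$ in angular directions is a negative multiple of $r^{-2}$; see \eqref{G2}. Concavity then holds although the curvature has no lower bound.

Second, the method of \cite{DEL16a,DELM17} compensates for this curvature on each sphere $\{r=\mathrm{const}\}$ separately. The inequality it needs can be false for large $p$ (Remark \ref{rem}). We integrate instead over the level sets of $u^{p-1}/r^2$. This is the main new step. For $p\le1$ the resulting inequality is the one found in \cite{DEL16a,DELM17,DoZu22}, which we recover as a limiting case.

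Third, without weights and for $d\ge3$, Theorem \ref{main} gives Bukal's conclusion for $p\ge1-1/d$ and $\sigma_q>0$, for weak solutions that need not be smooth or positive. The statements in \cite{SaTo14,Buk22} allow $p>1-2/d$, but their proofs use $p-1+1/d\ge0$. We show that concavity fails for $d/(d+2)<p<1-1/d$. The initial density in the counterexample is smooth and positive, and decays at the same rate as the self-similar solution.

Section \ref{sec:flow} describes the geometry and the diffusion. Section \ref{sec:curv} proves the integrated curvature inequality, and Section \ref{sec:proof} proves Theorem \ref{main}.

\section{Weighted entropies and their diffusion processes}\label{sec:flow}

\subsection{The cone}
From now on $\Co$ carries the metric $g=|x|^{\beta-\gamma}|\mathrm dx|^2=\mathrm dr^2+r^2g_M$, where $M$ is the round $(d-1)$-sphere of radius $\alpha$. Gradients, Hessians and norms refer to $g$. The Ricci curvature of $M$ is $\Lambda=(d-2)/\alpha^2$. The measure $\mu$ is a constant multiple of $r^{n-d}\mathrm{vol}_g$, and
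\[
L=\diver_\mu\nabla=\Delta_g+\frac{n-d}r\partial_r=\partial_r^2+\frac{n-1}r\partial_r+\frac{\Delta_M}{r^2}.
\]
Let $\nabla_T$ be the angular part of the gradient, and put $\Gamma_2(v)=\frac12L|\nabla v|^2-\nabla v\cdot\nabla Lv$. The Ricci curvature of the cone is $0$ in the radial direction and $(\Lambda-d+2)/r^2$ in angular directions. Also $\nabla^2\log r=(g-2\,\mathrm dr^2)/r^2$. Bochner's formula therefore gives
\begin{equation}\label{G2}
\Gamma_2(v)=|\nabla^2v|^2+(n-d)\frac{(\partial_rv)^2}{r^2}-(n-2-\Lambda)\frac{|\nabla_Tv|^2}{r^2}.
\end{equation}
With $A=\nabla^2v-r^{-1}(\partial_rv)g$, this becomes
\begin{equation}\label{K}
K(v):=\Gamma_2(v)-\frac{(Lv)^2}n=|A|^2-\frac{(\Tr A)^2}n-(n-2-\Lambda)\frac{|\nabla_Tv|^2}{r^2}.
\end{equation}

Fix smooth radial cutoffs $0\le\chi_\eps\le1$, supported in $\{\eps\le r\le2/\eps\}$ and equal to $1$ on $\{2\eps\le r\le1/\eps\}$, with $r|\nabla\chi_\eps|+r^2|L\chi_\eps|\le C$. For a vector field $Y$,
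\begin{equation}\label{div}
|Y|/r\in L^1\quad\Longrightarrow\quad\lim_{\eps\to0}\int\chi_\eps\diver_\mu Y=0,
\end{equation}
and likewise for integrals over space and time. We call $\phi\in C^\infty(\Co)$ a \emph{test function} if $L\phi$ is bounded and $|\phi|+r|\nabla\phi|\le C(1+r^2)$.

\subsection{Weak solutions}
Put $e_p(z)=z^p/(p-1)$ for $p\ne1$, $e_1(z)=z\log z$, and
\[
E(u)=\int u^p,\qquad \E(u)=\int e_p(u).
\]
For probability densities, $\Ren_p$ is a decreasing function of $\E$ with derivative $-1/E$. We first study the case $q=p$ of \eqref{SM},
\begin{equation}\label{PME}
\partial_tu=Lu^p .
\end{equation}

We use the customary regularization \cite{Vaz07}. Let $u_0\ge0$ be bounded with $\int(1+r^2)u_0<\infty$. For $0<\delta\le1$ put $\varphi_\delta(z)=(z+\delta)^p-\delta^p$. Solve $\partial_t\rho=L\varphi_\delta(\rho)$ on the annuli $\{1/j<r<j\}$, with initial value $u_0$ and zero boundary values. These problems are uniformly parabolic with smooth coefficients. The classical theory \cite{LSU68,Vaz07} gives solutions with values in $[0,\|u_0\|_\infty]$, smooth for $t>0$, together with interior estimates, comparison and $L^1$ contraction.

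As $j\to\infty$ the solutions increase to a solution $\rho^\delta$, smooth on $\Co\times(0,\infty)$, which attains $u_0$ in $L^1$. The map $u_0\mapsto\rho^\delta_t$ is an order preserving $L^1$ contraction. By comparison, $\rho^\delta+\delta$ is nondecreasing in $\delta$. Multiplying the equations on the annuli by $\varphi_\delta(\rho)$ and by $t\,\partial_t\varphi_\delta(\rho)$ gives
\begin{equation}\label{energy}
\int_0^\infty\|\nabla\varphi_\delta(\rho^\delta)\|_2^2\dd t\le C,\qquad
\int_0^\infty t\,\|\partial_t\rho^\delta\|_2^2\dd t\le C_\delta,
\end{equation}
where $C$ does not depend on $\delta$.

To control tails, fix $p'$ with $n/(n+2)<p'<\min\{p,1\}$. H\"older's inequality gives, for $f\ge0$ and $R\ge0$,
\begin{equation}\label{tail}
\int_{\{r>R\}}f^{p'}\dd\mu\le\Big(\int(1+r^2)f\Big)^{p'}\Big(\int_{\{r>R\}}(1+r^2)^{-\frac{p'}{1-p'}}\dd\mu\Big)^{1-p'},
\end{equation}
and the last integral is finite. Each of $f$, $f^p$, $|e_p(f)|$, $\varphi_\delta(f)$ and $|e_p(f+\delta)-e_p(\delta)|$ is at most $Cf^{p'}$, with $C$ depending on $\|f\|_\infty$ but not on $\delta$. Their tails are thus uniformly small when $\|f\|_\infty$ and $\int(1+r^2)f$ stay bounded. In particular, $E$ and $\E$ are $L^1$-continuous under such bounds.

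\begin{proposition}\label{exist}
Equation \eqref{PME} has a unique weak solution on $[0,\infty)$ with initial value $u_0$, namely $u=\lim_{\delta\to0}\rho^\delta$. The map $u_0\mapsto u_t$ is an order preserving $L^1$ contraction. On bounded time intervals, $\Theta(\rho_t^\delta)$ and $\Theta(u_t)$ are bounded in terms of $\|u_0\|_\infty$ and $\int(1+r^2)u_0$. For every test function $\phi$,
\begin{equation}\label{test}
\int\phi\,u_t-\int\phi\,u_0=\int_0^t\!\!\int u_\tau^p\,L\phi\dd\tau .
\end{equation}
\end{proposition}

\begin{proof}
Test the equation for $\rho^\delta$ with $\chi_\eps\phi$. The error $L(\chi_\eps\phi)-\chi_\eps L\phi$ is $O(\eps^{-2})$ on the inner annulus, which has measure $O(\eps^n)$, and it is bounded on the outer annulus. Since $\varphi_\delta(\rho^\delta)\le C_\delta\rho^\delta$ is bounded and integrable, the error disappears as $\eps\to0$. The choices $\phi=1$ and $\phi=r^2$ give conservation of mass and
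\[
\frac{\mathrm d}{\mathrm dt}\Theta(\rho^\delta)=2n\int\varphi_\delta(\rho^\delta)\le C\big(1+\Theta(\rho^\delta)\big),
\]
by \eqref{tail}. This proves the moment bound.

The functions $\rho^\delta+\delta$ decrease to a limit $u$. By \eqref{tail}, $\rho_t^\delta\to u_t$ and $\varphi_\delta(\rho_t^\delta)\to u_t^p$ in $L^1$. Hence \eqref{test}, comparison, contraction and the first bound in \eqref{energy} pass to the limit. Since $u\le\rho^\delta+\delta$ for every $\delta$, we have $(u_\tau-u_t)_+\to0$ locally in $L^1$ as $\tau\to t\ge0$. The moment bound and conservation of mass then give continuity in $L^1$.

For uniqueness we use Oleinik's argument \cite{Vaz07}. Given two solutions $u,\tilde u$, put $f=u^p-\tilde u^p$ and $W=\int_0^tf\dd\tau$, so that $u-\tilde u=LW$. At almost every time, $\nabla f\in L^2$ and $f$ lies in a Lebesgue space of finite exponent. Hardy's inequality along rays, valid for $n>2$, gives $f/r\in L^2$. We test with $\chi_\eps f$, apply \eqref{div} and integrate in time:
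\[
\int_0^T\!\!\int(u-\tilde u)(u^p-\tilde u^p)\dd t+\tfrac12\|\nabla W(T)\|_2^2=0.
\]
Thus $u=\tilde u$.
\end{proof}

For fixed $\delta$ we write
\begin{equation}\label{notation}
\bar u=\rho^\delta+\delta,\quad w=\bar u^p-\delta^p,\quad v=e_p'(\bar u),\quad
\E_\delta=\int\big(e_p(\bar u)-e_p(\delta)\big),\quad I_\delta=\int\bar u|\nabla v|^2 .
\end{equation}
Then $\nabla w=\bar u\nabla v$, and
\[
\partial_t\big(e_p(\bar u)-e_p(\delta)-e_p'(\delta)\rho^\delta\big)=\diver_\mu\big((v-e_p'(\delta))\nabla w\big)-\bar u|\nabla v|^2 .
\]
Here $|v-e_p'(\delta)|\le C_\delta w$, and $w/r\in L^2$ because $w$ is bounded and integrable. By \eqref{div}, \eqref{energy}, conservation of mass and \eqref{tail},
\begin{equation}\label{dE}
\E_\delta'=-I_\delta,\qquad \lim_{\delta\to0}\E_\delta(t)=\E(u_t).
\end{equation}

Finally, let $U$ be the inverse of $e_p'$, extended by zero to negative arguments if $p>1$. The Barenblatt profile is $B=U(C_0-r^2/2)$, with $C_0$ chosen to give unit mass. It is admissible and generates the solution
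\begin{equation}\label{Bar}
B_t(r)=\kappa^{-n}B(r/\kappa),\qquad \kappa=\kappa(t)=(1+n\sigma_pt)^{1/(n\sigma_p)},
\end{equation}
for which $\Pw_p(B_t)=(1+n\sigma_pt)\Pw_p(B)$.

\subsection{Second derivatives}
Condition \eqref{FS} supplies the regularity that we need at the origin.

\begin{proposition}\label{reg}
Assume \eqref{FS}. If $w\in C^\infty(\Co)$ is bounded and $\nabla w,Lw\in L^2$, then
\[
\|r^{-1}\nabla w\|_2+\|\nabla^2w\|_2\le C\|Lw\|_2,\qquad \|\nabla w\|_4^2\le C\|w\|_\infty\|Lw\|_2 .
\]
\end{proposition}

\begin{proof}
Expand $w$ and $Lw$ in orthonormal eigenfunctions of $-\Delta_M$, with eigenvalues $\lambda_j$ and coefficients $w_j(r)$ and $F_j(r)$. Put $\zeta=\log r$ and $f_j=r^{n/2}F_j\in L^2(\mathrm d\zeta)$.

For the constant eigenfunction, $r^{n-1}\partial_rw_0=\int_0^rF_0(s)s^{n-1}\dd s$; an additive constant is excluded by $\nabla w\in L^2$. So $r^{n/2-1}\partial_rw_0$ is the convolution of $f_0$ with $e^{-n\zeta/2}\mathbf 1_{\zeta>0}$. Its norm in $L^2(\mathrm d\zeta)$ is at most $\frac2n\|f_0\|$.

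For the other modes, $\lambda_j\ge(d-1)/\alpha^2\ge n-1$. Hence $k=(\lambda_j+(n-2)^2/4)^{1/2}\ge n/2>1$. The function $z=r^{n/2-2}w_j$ solves
\[
\big((\partial_\zeta+1)^2-k^2\big)z=f_j .
\]
At frequency $y$ the symbol has modulus at least $y^2+(k-1)^2$. The Fourier transform gives a solution $\tilde z$ with $k\|\tilde z\|+\|\tilde z'\|\le C\|f_j\|$, uniformly in $j$. The difference $z-\tilde z$ is a combination of $e^{(k-1)\zeta}$ and $e^{-(k+1)\zeta}$. Since $\nabla_Tw\in L^2$, we have $e^\zeta z\in L^2(\mathrm d\zeta)$. Thus $\min\{1,e^\zeta\}(z-\tilde z)\in L^2(\mathrm d\zeta)$, which forces $z=\tilde z$. Summing over the modes bounds $r^{-1}\nabla w$.

The Hessian bound follows from \eqref{G2} and
\[
\int\chi_\eps\Gamma_2(w)=\int\Big(\chi_\eps(Lw)^2+Lw\,\nabla w\cdot\nabla\chi_\eps+\tfrac12|\nabla w|^2L\chi_\eps\Big)\le C\|Lw\|_2^2 .
\]
For the last bound, apply Cauchy--Schwarz to
\[
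\int\chi_\eps^4|\nabla w|^4=-\int w\diver_\mu\big(\chi_\eps^4|\nabla w|^2\nabla w\big)
\le C\|w\|_\infty\int\chi_\eps^2|\nabla w|^2\big(|\nabla^2w|+r^{-1}|\nabla w|\big)
\]
and let $\eps\to0$.
\end{proof}

\section{An integrated curvature inequality}\label{sec:curv}

In this section we assume \eqref{FS} and write
\[
m=d-1,\qquad N=n-1,\qquad \theta=1-\frac mN\in[0,1).
\]
For $d\ge3$, condition \eqref{FS} reads $\Lambda\ge(m-1)N/m$.

The metric $r^{-2}g=\mathrm d\zeta^2+g_M$, with $\zeta=\log r$, makes $\Co$ a cylinder. Let $\Sigma$ be a smooth closed hypersurface of this cylinder, with unit normal $\nu$, shape operator $S=\nabla\nu$ and area measure $\sigma$. Put
\[
H=\Tr S,\qquad c=\langle\nu,\partial_\zeta\rangle,\qquad \xi=\partial_\zeta-c\nu,\qquad \omega=|\xi|^2=1-c^2 .
\]
In the next proposition, gradients and divergences are intrinsic to $\Sigma$. The proof integrates the divergence of a field built from the Newton tensor, as in the classical Minkowski formulas \cite{Rei73}.

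\begin{proposition}\label{hyp}
Let $d\ge3$ and $b\ge N+2$. For every smooth $G>0$ on $\Sigma$,
\begin{equation}\label{hypineq}
\int_\Sigma r^bG\Big(2|\nabla\log G|^2+|S|^2-\frac{H^2}N-(N-1-\Lambda)\omega\Big)\dd\sigma\ge0 .
\end{equation}
\end{proposition}

\begin{proof}
For a tangent field $Y$, the divergence theorem gives
\[
\int_\Sigma r^bG\big(\diver Y+b\langle Y,\xi\rangle+\langle Y,\nabla\log G\rangle\big)\dd\sigma=0 .
\]
Moreover $2|\nabla\log G|^2+\langle Y,\nabla\log G\rangle\ge-|Y|^2/8$. So it suffices to find $Y$ such that, pointwise,
\[
\Pi:=|S|^2-\frac{H^2}N-(N-1-\Lambda)\omega+\diver Y+b\langle Y,\xi\rangle-\frac{|Y|^2}8\ge0 .
\]
We take
\[
Y=\theta\Big(\frac c{m-1}T\xi+\ell\omega\xi\Big),\qquad T=H\,\mathrm{Id}-S,\qquad \ell=\frac b{m+2}.
\]

Since $\partial_\zeta$ is parallel, $\nabla\xi=-cS$ and $\nabla c=S\xi$. The Ricci tensor of the cylinder is $\Lambda g_M$, so the Codazzi equation gives $\langle\diver T,\xi\rangle=-\Ric(\nu,\xi)=\Lambda c\omega$. Therefore
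\begin{align*}
\diver(cT\xi)&=\Lambda c^2\omega-c^2(H^2-|S|^2)+\langle S\xi,T\xi\rangle,\\
\diver(\omega\xi)&=-c\omega H-2c\langle S\xi,\xi\rangle .
\end{align*}
At a given point choose an orthonormal frame with $\xi=\sqrt\omega\,\mathbf e_1$, and write
\[
S=\begin{pmatrix}y+z&\mathbf j^{\mathsf T}\\ \mathbf j&y\,\mathrm{Id}+S_0\end{pmatrix},\qquad \Tr S_0=0 .
\]
Then $H=my+z$, and
\begin{align*}
|S|^2-\frac{H^2}N&=\theta(my^2+2yz)+\Big(1-\frac1N\Big)z^2+2|\mathbf j|^2+|S_0|^2,\\
H^2-|S|^2&=(m-1)(my^2+2yz)-2|\mathbf j|^2-|S_0|^2,\\
\langle S\xi,T\xi\rangle&=\omega\big((m-1)y(y+z)-|\mathbf j|^2\big),\\
\diver(\omega\xi)&=-c\omega\big((m+2)y+3z\big),\\
Y&=\theta\sqrt\omega\,\Big(cy+\ell\omega,\ -\frac{c\,\mathbf j}{m-1}\Big).
\end{align*}

In $\Pi$, the coefficient of $|S_0|^2$ is positive and that of $|\mathbf j|^2$ is at least $2-1-\frac18$. We drop both terms. The curvature terms are increasing in $\Lambda$, so \eqref{FS} gives
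\[
\Big(\Lambda-N+1+\frac{\theta\Lambda c^2}{m-1}\Big)\omega\ge-\theta\frac Nm\omega^2 .
\]
The terms in $c\omega y$ coming from $\diver(\omega\xi)$ and from $b\langle Y,\xi\rangle$ cancel, by the choice of $\ell$. Using $\theta\le1-1/N$, we are left with
\[
\Pi\ge\theta\Big\{z^2+3\omega z(y-\ell c)+(m+1)\omega y^2+\Big((m+2)\ell^2-\frac Nm\Big)\omega^2-\frac\omega8(cy+\ell\omega)^2\Big\}.
\]
The first two terms sum to at least $-\frac94\omega^2(y-\ell c)^2$. We replace $\frac18$ by $\frac94$ and use the identity
\[
\omega(y-\ell c)^2+(cy+\ell\omega)^2=y^2+\ell^2\omega .
\]
This gives
\[
\Pi\ge\theta\omega\Big\{\Big(m-\frac54\Big)y^2+\Big(\Big(m-\frac14\Big)\ell^2-\frac Nm\Big)\omega\Big\}.
\]
The function $a\mapsto(a+2)^2/a$ increases on $[2,\infty)$, and $N\ge m\ge2$. Hence $\ell^2\ge(N+2)^2/(m+2)^2\ge N/m$, and $\Pi\ge0$.
\end{proof}

\begin{proposition}\label{power}
Let $v\in C^\infty(\Co)$ lie between two positive constants, with $K(v)\in L^1$. Then
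\[
\int v^sK(v)\ge0
\]
for all $s\ge1$ if $d\ge3$, and for all $s\ge4$ if $d=2$.
\end{proposition}

\begin{proof}
We use the elementary inequality
\begin{equation}\label{elem}
a^2-\frac{(a+y)^2}n\ge-\frac{y^2}N .
\end{equation}

Let $d\ge3$. At critical points of $v/r^2$ we have $\nabla_Tv=0$, so $K(v)\ge0$ there by \eqref{K} and $n\ge d$. On the remaining set we apply the coarea formula to $v/r^2$.

The level sets $\Sigma_\lambda=\{v=\lambda r^2\}$, $\lambda>0$, are compact in $\Co$. By Sard's theorem, almost every $\lambda$ is a regular value. For such $\lambda$ put $f=v-\lambda r^2$ and $G=|\nabla f|$, and orient $\Sigma_\lambda$ by $\nabla f$. On $\Sigma_\lambda$ we have $|\nabla(v/r^2)|=G/r^2$.

Because $\nabla^2r^2=2g$, replacing $v$ by $f$ changes neither $A$ nor $\nabla_Tv$. Thus $|\nabla_Tv|^2=G^2\omega$, and the mixed normal-tangential block of $A$ is the tangential gradient of $G$. The tangential block of $A$ is $G(S_g-r^{-1}c\,\mathrm{Id})$, where $S_g$ is the shape operator for the metric $g$. By the rule for a conformal change of metric, this equals $GS/r$. We remove the normal-normal entry of $A$ with \eqref{elem} and obtain
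\[
K(v)\ge\frac{G^2}{r^2}\Big(2|\nabla\log G|^2+|S|^2-\frac{H^2}N-(N-1-\Lambda)\omega\Big),
\]
where the bracket is computed on $\Sigma_\lambda$ in the cylinder metric. Up to a positive constant, the contribution of $\Sigma_\lambda$ to the coarea formula is
\[
\int_{\Sigma_\lambda}(\lambda r^2)^s\,K(v)\,\frac{r^2}G\,r^{N}\dd\sigma .
\]
This is at least $\lambda^s$ times the left side of \eqref{hypineq} with $b=N+2s\ge N+2$, so it is nonnegative.

For $d=2$ we argue circle by circle, as in \cite{DEL16a}. Let primes denote derivatives in arc length on $M$. By \eqref{K} and \eqref{elem},
\[
r^4K(v)\ge\Big(1-\frac1N\Big)\big(v''^2-Nv'^2\big).
\]
For $z=v^{1+s/2}/(1+s/2)$, integration by parts gives
\[
\int_Mv^s\big(v''^2-Nv'^2\big)=\int_M\big(z''^2-Nz'^2\big)+\frac{s(s-4)}{12}\int_Mv^{s-2}v'^4 .
\]
This is nonnegative by Wirtinger's inequality, since $\alpha^{-2}\ge N$.
\end{proof}

\begin{corollary}\label{curv}
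Let $d\ge3$, or $d=2$ and $p\le4/3$. Let $u\in C^\infty(\Co)$ lie between two positive constants, and put $v=e_p'(u)$. If $K(v)\in L^1$, then $\int u^pK(v)\ge0$.
\end{corollary}

\begin{proof}
For $p>1$ take $s=p/(p-1)$ in Proposition \ref{power}. For $p\le1$ and $\lambda>0$, apply that proposition to $1+\lambda v/s$ and let $s\to\infty$. Since $K(1+\lambda v/s)=(\lambda/s)^2K(v)$, we get $\int e^{\lambda v}K(v)\ge0$. This settles $p=1$. For $p<1$ we have $v<0$, and $u^p$ is a positive multiple of $\int_0^\infty e^{\lambda v}\lambda^{p/(1-p)-1}\dd\lambda$. Fubini's theorem completes the proof.
\end{proof}

\begin{remark}\label{rem}
The argument of \cite{DEL16a,DELM17} bounds $r^4K(v)$ from below by
\[
\mathsf k(v)=|\nabla_M^2v|^2-\frac{(\Delta_Mv)^2}N-(N-1-\Lambda)|\nabla_Mv|^2
\]
and integrates over $M$. Suppose that $n>d\ge3$ and equality holds in \eqref{FS}. Let $P$ and $Z$ be the trace-free parts of $\nabla_M^2v$ and $\nabla_Mv\otimes\nabla_Mv/v$. Bochner's formula and $\int_M\diver(v^{s-1}|\nabla_Mv|^2\nabla_Mv)=0$ give
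\[
(m-1)\int_Mv^s\mathsf k(v)=\int_Mv^s\Big((m-1+\theta)|P|^2+\frac{m\theta s}{m+2}\big(3\langle P,Z\rangle+(s-1)|Z|^2\big)\Big).
\]
With $s=p/(p-1)$, this quadratic form is indefinite when
\[
p>\frac{4(d+1)(n-2)}{9(n-d)}.
\]
Take a first spherical harmonic $\psi$ and $v=1+\eps\psi+a\eps^2\psi^2$. Then $P=2avZ$, so the integral is negative for a suitable $a$ and small $\eps$. The argument on spheres therefore cannot give Corollary \ref{curv} for these exponents.
\end{remark}

\section{Proof of Theorem \ref{main}}\label{sec:proof}

\subsection{Reduction to $q=p$}
Let $u_\tau$ solve \eqref{PME} with admissible initial value. The function $\Ren(\tau)=\Ren_p(u_\tau)$ is continuous on $[0,\infty)$. The $C^1$ change of time
\[
t=\int_0^\tau e^{(q-p)\Ren(\tau')}\dd\tau'
\]
turns $u$ into a weak solution of \eqref{SM}. The inverse change turns any weak solution of \eqref{SM} into one of \eqref{PME}. This gives existence and uniqueness for \eqref{SM}.

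If either entropy power is concave in its own time variable, then $\Ren$ is locally Lipschitz for $\tau>0$. In that case, almost everywhere,
\[
\frac1{\sigma_q}\frac{\mathrm d}{\mathrm dt}\N_{p,q}=e^{\sigma_p\Ren}\frac{\mathrm d\Ren}{\mathrm d\tau}=\frac1{\sigma_p}\frac{\mathrm d}{\mathrm d\tau}\Pw_p .
\]
Both $\sigma_p$ and $\sigma_q$ are positive, so the two concavity statements are equivalent. From here on $q=p$, and $t$ is the time in \eqref{PME}.

\subsection{Sufficiency}
Assume (ii), fix $\delta$, and use the notation \eqref{notation}. We have $Lw=\partial_t\rho^\delta$, and $v$ is a smooth function of $w$ on a compact interval. By \eqref{energy} and Proposition \ref{reg},
\[
\Omega:=|\nabla^2v|+r^{-1}|\nabla v|+|\nabla v|^2\in L^2\big(\Co\times(t_1,t_2)\big),\qquad 0<t_1<t_2<\infty .
\]
Also $|Lv|\le C\Omega$ and $|K(v)|\le C\Omega^2$.

From $\partial_t\bar u=L\bar u^p$ and $\partial_tv=|\nabla v|^2+p\bar u^{p-1}Lv$ we obtain the local form of the dissipation identity of \cite{SaTo14,DELM17}:
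\[
\partial_t\big(\bar u|\nabla v|^2\big)=\diver_\mu Y-2\bar u^p\big(\Gamma_2(v)+(p-1)(Lv)^2\big),
\]
where
\[
Y=\nabla\big(\bar u^p|\nabla v|^2\big)+2(p-1)\bar u^p\,Lv\,\nabla v .
\]
Since $|Y|/r\le C\Omega^2$, rule \eqref{div} applies. By \eqref{energy}, $I_\delta$ is finite almost everywhere. It follows that $I_\delta$ is locally absolutely continuous on $(0,\infty)$, with
\begin{equation}\label{dI}
-I_\delta'=2\int\bar u^pK(v)+2\Big(p-1+\frac1n\Big)\int\bar u^p(Lv)^2 .
\end{equation}

The first integral is nonnegative by Corollary \ref{curv}. For the second, put $E_\delta=\int w$. Applying \eqref{div} to $w\nabla v$ gives $I_\delta=-\int wLv$. Since $0\le w\le\bar u^p$, we get $I_\delta^2\le E_\delta\int\bar u^p(Lv)^2$. Hence
\[
-I_\delta'\ge2\Big(p-1+\frac1n\Big)\frac{I_\delta^2}{E_\delta}.
\]

Define $\Ren_\delta=(1-p)^{-1}\log E_\delta$ if $p\ne1$. If $p=1$, then $E_\delta=1$ and we define $\Ren_\delta=-\E_\delta$. In both cases \eqref{dE} gives $E_\delta'=(1-p)I_\delta$ and $\Ren_\delta'=I_\delta/E_\delta$. Therefore
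\[
\Ren_\delta''=\frac{I_\delta'}{E_\delta}+(p-1)\frac{I_\delta^2}{E_\delta^2}\le-\sigma_p(\Ren_\delta')^2 ,
\]
so $\exp(\sigma_p\Ren_\delta)$ is concave on $(0,\infty)$. By \eqref{dE} it converges pointwise to $\Pw_p(u_t)$ as $\delta\to0$. The limit is concave, and it is continuous at $t=0$. This proves (i).

\subsection{Necessity}
Assume (i). We first bound the slope of the entropy power by its initial value.

Let $u_0=U(\phi)$ be admissible, where $\phi$ is a test function. At each point, $\phi$ is a subgradient at $u_0$ of the convex function $e_p$ on $[0,\infty)$. By \eqref{test},
\[
\E(u_t)-\E(u_0)\ge\int\phi\,(u_t-u_0)=t\int u_0^pL\phi+o(t).
\]
This bounds the right derivative of $\Ren(t)=\Ren_p(u_t)$ at $0$ from above. Concavity then gives, for almost every $t>0$,
\begin{equation}\label{slope}
\Pw_p(u_t)\,\Ren'(t)\le Q_0:=-\frac{\Pw_p(u_0)}{E(u_0)}\int u_0^pL\phi .
\end{equation}

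\emph{1) The condition $p\ge1-1/n$.} Suppose that $p<1-1/n$. For $0<\eps<1/2$ and $T>0$ let
\[
u_0=(1-\eps)B+\eps B_T .
\]
This is a positive smooth function of $r^2$. It satisfies $|\partial_r^ju_0|\le Cu_0(1+r)^{-j}$ for $j=1,2$, and $u_0^{p-1}$ is comparable to $1+r^2$. Hence $\phi=e_p'(u_0)$ is a test function. Integrating by parts with \eqref{div},
\[
Q_0=I(u_0)E(u_0)^{-a},\qquad I(f)=p^2\int f^{2p-3}|\nabla f|^2,\qquad a=2-\frac2{n(1-p)}>0 .
\]
Since $1/2<p<1$,
\[
I(u_0)\le2I(B)+2\eps^{2p-1}I(B_T),\qquad E(u_0)\ge\eps^pE(B_T).
\]
By \eqref{Bar}, $E(B_T)\to\infty$ as $T\to\infty$, while $I(B_T)E(B_T)^{-a}$ does not depend on $T$. Thus
\[
\limsup_{T\to\infty}Q_0\le C\eps^{2p-1-ap},\qquad 2p-1-ap=\frac{2p}{n(1-p)}-1>0 .
\]
So $Q_0$ can be made arbitrarily small, and \eqref{slope} gives $\Pw_p(u_t)\le\Pw_p(u_0)+\sigma_pQ_0t$.

On the other hand $u_0\ge B/2$, so comparison gives $u_t\ge\frac12B_{2^{1-p}t}$. As $p<1$, this implies $\Pw_p(u_t)\ge c_0t$, with $c_0>0$ independent of $\eps$ and $T$. The two bounds contradict each other.

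\emph{2) Condition \eqref{FS}.} Suppose that \eqref{FS} fails. Then the positive root $\eta$ of $\eta(\eta+n-2)=(d-1)/\alpha^2$ is smaller than $1$. The function
\[
h=r^\eta\,\frac{x_1}{|x|}
\]
is a test function with $Lh=0$. It is the mode that causes symmetry breaking for $p<1$ in \cite{BDMN17}. For small $\eps>0$ take
\[
u_0=U(\phi),\qquad \phi=C_\eps-\frac{r^2}2+\eps h,
\]
with $C_\eps$ chosen to give unit mass. By dominated convergence and monotonicity in the constant, $C_\eps\to C_0$ as $\eps\to0$. Moreover $u_0\to B$ in $L^1((1+r^2)\mu)$ with a uniform bound in $L^\infty$. Since $L\phi=-n$, we have $Q_0=n\Pw_p(u_0)$.

We next bound the entropy production from below. For a smooth vector field $Y$ with compact support in $\Co\times(t_1,t_2)$ we have $I_\delta\ge\int(2\nabla w\cdot Y-\bar u|Y|^2)$. We integrate in time and let $\delta\to0$, using \eqref{dE}. The Riesz representation theorem then gives $\nabla u^p=uV$ with
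\[
\int_{t_1}^{t_2}\!\!\int u|V|^2\dd t\le\E(u_{t_1})-\E(u_{t_2}).
\]
Thus $E\Ren'\ge\|V\|^2$ for almost every $t$. Here and below, norms and scalar products are those of $L^2(u_t\mu)$.

Put $X=\nabla(r^2/2)$ and $F=\|\nabla h\|^2$. The number $F$ is finite, because $|\nabla h|^2\le Cr^{2\eta-2}$ is $\mu$-integrable near the origin and bounded at infinity. Applying \eqref{div} to $u^pX$ and $u^p\nabla h$, we find
\begin{equation}\label{orth}
\langle V,X\rangle=-nE,\qquad \langle V,\nabla h\rangle=0 .
\end{equation}
Also $\|X\|^2=\Theta$. By \eqref{test}, $\Theta'=2nE$, and $J:=\langle X,\nabla h\rangle=\eta\int hu_t$ is constant in time.

Let $\lambda=nE/\Theta=\frac12(\log\Theta)'$ and $D=J^2/(\Theta F)$. Since $\langle V+\lambda X,\nabla h\rangle=\lambda J$, Cauchy--Schwarz gives
\[
\|V\|^2=\lambda^2\Theta+\|V+\lambda X\|^2\ge\lambda^2\Theta(1+D).
\]
Hence $\Ren'\ge n\lambda(1+D)$. Put $\Psi=e^{2\Ren/n}/\Theta$, and note that $\Pw_pE=e^{2\Ren/n}$. We obtain
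\begin{equation}\label{Psi}
(\log\Psi)'\ge D\,(\log\Theta)',\qquad \Pw_p\Ren'\ge n^2\Psi .
\end{equation}

At $t=0$ we have $\nabla u_0^p=u_0\nabla\phi$, so \eqref{orth} holds with $V=-X+\eps\nabla h$. This gives
\[
J=\eps F(0),\qquad D(0)=\frac{\eps^2F(0)}{\Theta(0)},\qquad nE(0)=\Theta(0)\big(1-D(0)\big).
\]
In particular $Q_0=n^2\Psi(0)/(1-D(0))$. From \eqref{slope} and \eqref{Psi} we get $\Psi(T)\le\Psi(0)/(1-D(0))$ for all $T>0$. Integrating the first inequality in \eqref{Psi} and dividing by $D(0)$,
\begin{equation}\label{last}
\int_0^T\frac{\Theta(0)F(0)}{\Theta(t)F(t)}\,\frac{2nE(t)}{\Theta(t)}\dd t\le\frac{-\log(1-D(0))}{D(0)} .
\end{equation}

Now let $\eps\to0$ with $T$ fixed. The right side tends to $1$. By Proposition \ref{exist}, $u_t\to B_t$ in $L^1$, with uniform bounds on $\|u_t\|_\infty$ and $\Theta(u_t)$. Therefore $E(t)$, $F(t)$ and $\Theta(t)=\Theta(0)+2n\int_0^tE\dd\tau$ converge to their values along $B_t$. Along $B_t$, the moment $\Theta$ is proportional to $\kappa^2$ and $F$ is proportional to $\kappa^{2\eta-2}$. Fatou's lemma in \eqref{last} gives
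\[
\frac{1-\kappa(T)^{-2\eta}}{\eta}=\int_0^T2\kappa^{-2\eta}(\log\kappa)'\dd t\le1 .
\]
As $T\to\infty$ this contradicts $\eta<1$.

Neither part of the necessity proof used the restriction $p\le4/3$ for $d=2$. Theorem \ref{main} is proved. \qed

\section{Conclusion}

For $d\ge3$, under \eqref{standing} and for $q>1-2/n$, concavity of the Sharma--Mittal entropy power is decided by two separate conditions. One is the bound $p\ge1-1/n$ on the order. The other is the Felli--Schneider condition on the weights, which does not depend on $p$ or $q$. Table \ref{tab} compares this with earlier work.

One case remains open. For $d=2<n$ and $p>4/3$ we have proved that \eqref{FS} is necessary, but not that it is sufficient. The proof of Proposition \ref{hyp} uses the curvature of $M$ through the Codazzi equation, and this is unavailable when $M$ is a circle.

\begin{table}[h]
\centering
\caption{Concavity of entropy powers for $d\ge3$, under \eqref{standing}}\label{tab}
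\begin{tabular}{|l|c|c|c|}\hline
 & $p<1$ & $p=1$ & $p>1$\\ \hline
no weights, $p\ge1-1/d$ & \cite{SaTo14,Buk22} & \cite{Cos85,Vil00} & \cite{SaTo14,Buk22}\\ \hline
power weights, (ii) is sufficient & conditional in \cite{DELM17,DEL16b}; Theorem \ref{main} & method of \cite{DoZu22}; Theorem \ref{main} & Theorem \ref{main}\\ \hline
(ii) is necessary & Theorem \ref{main}; cf.\ \cite{BDMN17,DEL16b} & Theorem \ref{main}; cf.\ \cite{DoZu22} & Theorem \ref{main}\\ \hline
\end{tabular}
\end{table}

\end{document}
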